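\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\AF}{\mathbb{A}_F}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\BC}{\mathbb{C}}
\newcommand{\ls}{L^q_\sigma}
\newcommand{\Bt}{\widetilde{B}^{2-2/p}_{q,p}(\Omega)}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\tr}{^{\mathsf T}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Local uniform stabilization of Navier--Stokes equations in $L^q$-based
Besov spaces, $q>d$, by finitely many interior feedback controls:\\
a short proof without maximal regularity}
\author{Claude}
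\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Lasiecka, Priyasad and Triggiani showed that a steady Navier--Stokes
flow in a smooth bounded domain $\Omega\subset\BR^d$, $d=2,3$, can be locally
exponentially stabilized in a Besov space close to $L^q(\Omega)$, $q>d$, by $K$
feedback controls acting on an arbitrary open set $\omega$. Here $K$ is the
largest geometric multiplicity of the eigenvalues to be moved. We give a short
proof, with an explicit feedback. It uses no maximal regularity, Jordan bases,
pole placement or Riccati equation, and it quotes unique continuation only for
the Laplacian. The coefficients of the feedback are duality pairings over
$\Omega$, as in the original proof. The original statement carries a further
normalization, which that proof does not establish: control vectors in the
unstable subspace, and pairings over $\omega$. We obtain it under a
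nondegeneracy condition, which any smooth $\omega$ satisfies after an
enlargement of arbitrarily small measure. An example shows that this condition
cannot be omitted when the decay rate is prescribed.
\end{abstract}

\section{Introduction}

\subsection{The controlled Navier--Stokes equations}

Throughout, $\Omega\subset\BR^d$, $d=2,3$, is a bounded connected open set with
smooth boundary $\Gamma$, and $m$ is the indicator function of a nonempty open
set $\omega\subset\Omega$. With viscosity $\nu>0$, force $f$ and control $u$,
the velocity $y$ and the pressure $\pi$ obey
\begin{subequations}\label{NS}
\begin{align}
y_t-\nu\Delta y+(y\cdot\nabla)y+\nabla\pi&=mu+f,\qquad \dv y=0
 &&\text{in }(0,\infty)\times\Omega,\\
y|_\Gamma&=0,\qquad y(0)=y_0 .
\end{align}
\end{subequations}

\noindent\textbf{Notation.} Function spaces are complex, and are written in the
same way for scalars and vectors. The norms of $L^r(\Omega)$ and
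$W^{2,r}(\Omega)$ are $\norm{\cdot}_r$ and $\norm{\cdot}_{2,r}$, and
$r'=r/(r-1)$. The pairings $(v,w)=\int_\Omega v\cdot w$ and
$(v,w)_\omega=\int_\omega v\cdot w$ are bilinear, and adjoints refer to the
first. The matrix $D\varphi$ has entries
$\partial_j\varphi_i+\partial_i\varphi_j$.

\subsection{The equilibrium solution}

We fix $q>d$, a real force $f\in L^q(\Omega)$, and any real solution
$(y_e,\pi_e)\in W^{2,q}(\Omega)\times W^{1,q}(\Omega)$ of
\begin{equation}\label{steady}
-\nu\Delta y_e+(y_e\cdot\nabla)y_e+\nabla\pi_e=f,\qquad \dv y_e=0,
\qquad y_e|_\Gamma=0 .
\end{equation}
By the Sobolev embedding, $y_e\in C^1(\overline\Omega)$.

\subsection{Goal of the paper}

Our goal is a simpler proof of the main theorem of Lasiecka, Priyasad and
Triggiani \cite[Theorem 2.5]{LPT}: a feedback $u=F(y-y_e)$ of finite rank makes
$y_e$ locally exponentially stable in
\begin{equation}\label{besov}
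\Bt=\big\{g\in B^{2-2/p}_{q,p}(\Omega):\ \dv g=0,\ g\cdot n|_\Gamma=0\big\},
\qquad 1<p<\frac{2q}{2q-1},
\end{equation}
where $n$ is the unit normal. This is Theorem \ref{thm:main} below. It has the
same hypotheses and the same number of controls, and it holds for every
$\omega$. One normalization of the feedback vectors, stated but not proved in
\cite{LPT}, is obtained only under a condition on $\omega$. Section
\ref{sec:compare} explains this point.

\subsection{Past literature}

Interior stabilization by finitely many controls was proved in the Hilbert
setting by Barbu and Triggiani \cite{BT}, through a Riccati equation and the
spectral splitting of \cite{T75}. Raymond and Thevenet \cite{RT} used a matrix
Riccati equation for boundary controls. Badra and Takahashi \cite{BaT1,BaT2}
based the Hilbert theory on the Fattorini--Hautus test. They showed that the
least number of controls, real or complex, is the largest geometric
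multiplicity. Theirs is the closest work to our linear analysis. The unique
continuation property needed in this theory is supplied by results for
Stokes-type systems \cite{FL,T09,BaT2}.

The Besov setting comes from \cite{LPT}, where it is handled by maximal
$L^p$-regularity of the closed loop; see also \cite{LPT2}. General principles of
linearized stability in time-weighted spaces are given in \cite{MSW}. Recent
work in Hilbert spaces treats quantitative rapid stabilization in two dimensions
\cite{XXZ} and semiglobal stabilization at rest \cite{HHLZ}.

\subsection{Comparison with the prior proof, and origin of the ideas}

The proof differs from that of \cite{LPT} at four places.

\begin{enumerate}
\item \textbf{Unique continuation.} In \cite{LPT} this is quoted for the Oseen
system. We write the adjoint in terms of $D\varphi$ and take one curl, after
which the classical theorem for the Laplacian applies. Adjoining the vorticity
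as an unknown is an old device; for a related treatment of Stokes systems see
\cite{W}.

\item \textbf{The feedback.} The Jordan bases, rank tests and pole placement of
\cite[Sections 3--6]{LPT} are replaced by a dimension count and one Lyapunov
equation. The count verifies the test of Hautus \cite{H}, as in \cite{BaT2}. The
use of the Lyapunov equation is Bass's method \cite{Arm}.

\item \textbf{The nonlinear term.} In \cite{LPT} maximal regularity is carried
from the Stokes operator to the Oseen operator and then to the closed loop. But
$(z\cdot\nabla)z$ contains only one derivative, and the two norms that are
needed can be estimated by the inequalities of Young and Hilbert. This is a form
of Kato's method \cite{K84}. Abstract estimates of this kind are known; see
\cite{HK,Gau}.

\item \textbf{Decay.} The fixed point is taken for $e^{\gamma t}(y-y_e)$. This
standard weight gives existence and decay together, and replaces
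\cite[Section 9]{LPT}.
\end{enumerate}

\noindent Uniqueness is proved as in Fabes, Jones and Rivi\`ere \cite{FJR}. The
individual tools are thus classical. Our contribution is to show that they
suffice. The complete proof is Sections \ref{sec:rank}--\ref{sec:nonlinear}, and
it uses no result of \cite{LPT} and no theorem of control theory.

\subsection{Auxiliary results: Stokes operator, analytic semigroups, classical
inequalities}\label{sec:aux}

Besides basic functional analysis and Sobolev space theory, we use the
following facts.

\begin{enumerate}
\item[(a)] \textbf{The Stokes operator} \cite{FM,Gi}. Let $1<r<\infty$, and let
$L^r_\sigma$ be the closure in $L^r(\Omega)$ of the solenoidal test fields. Its
dual is $L^{r'}_\sigma$. The Helmholtz projection $P$ onto $L^r_\sigma$, along
the gradients, is bounded. The operator
\[
A_r=-P\Delta,\qquad
\calD(A_r)=W^{2,r}(\Omega)\cap W^{1,r}_0(\Omega)\cap L^r_\sigma,
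\]
is invertible, and $-A_r$ generates an analytic $C_0$-semigroup on
$L^r_\sigma$. The operators $P$, and likewise $A_r^{-1}$, for different $r$
agree on common domains.

\item[(b)] \textbf{Analytic semigroups} \cite[Chapter 2]{Lu}. Let $L$ generate
an analytic $C_0$-semigroup on a Banach space $Z$. Then so does any perturbation
of $L$ with relative bound zero. If $\sup\re\sigma(L)<0$, then
$\norm{e^{tL}}+t\norm{Le^{tL}}\le Ce^{-\varepsilon t}$ for some
$\varepsilon>0$. In that case, for $1<p<\infty$, the real interpolation space
$(Z,\calD(L))_{1-1/p,p}$ consists of the $x\in Z$ for which
\[
\norm{x}_Z+\norm{t\mapsto e^{tL}x}_{L^p(0,\infty;\calD(L))}
\]
is finite, and this quantity is an equivalent norm.

\item[(c)] \textbf{The Gagliardo--Nirenberg inequality} \cite{N}. For
$1<r\le q$ and $1/s=1/r-1/q$,
\begin{equation}\label{GN}
\norm{\nabla v}_s\le C\norm{v}_r^{1-\beta}\norm{v}_{2,r}^{\beta},
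\qquad \beta=\frac12+\frac d{2q}<1 .
\end{equation}

\item[(d)] \textbf{Hilbert's inequality} \cite[Chapter IX]{HLP}. The integral
operator with kernel $1/(\tau+s)$ is bounded on $L^p(0,\infty)$ for
$1<p<\infty$.

\item[(e)] \textbf{Unique continuation for the Laplacian}
\cite[Theorem and Remark 3]{Ar}. If $V\in W^{2,2}_{\rm loc}(\Omega;\BC^k)$
satisfies $|\Delta V|\le C(|V|+|\nabla V|)$ a.e.\ and vanishes on $\omega$, then
$V=0$.
\end{enumerate}

\noindent For $1<p<\infty$ our state space is
\begin{equation}\label{X}
X=\big(\ls,\calD(A_q)\big)_{1-1/p,\,p}.
\end{equation}
In the range of $p$ in \eqref{besov}, $X=\Bt$ by \cite[Theorem 3.4]{Am}.

\subsection{The Oseen operator and the translated $z$-problem}

The Oseen operator on $\ls$ and its adjoint on $L^{q'}_\sigma$ are
\begin{align}
\calA z&=P\big[\nu\Delta z-(y_e\cdot\nabla)z-(z\cdot\nabla)y_e\big],
 &\calD(\calA)&=\calD(A_q),\label{oseen}\\
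\calA^*\varphi&=P\big[\nu\Delta\varphi+(D\varphi)y_e\big],
 &\calD(\calA^*)&=\calD(A_{q'}).\label{adjoint}
\end{align}
Indeed, both are first order perturbations of a Stokes operator, with bounded
coefficients. By (a) and (b) they generate analytic semigroups, and their
resolvents are compact. Integration by parts shows that \eqref{adjoint} is a
restriction of the adjoint of \eqref{oseen}. Since the two have a common
resolvent point, it is the whole adjoint.

For a bounded operator $F$ on $\ls$, put
\[
\AF z=\calA z+P(mFz).
\]
Then $\AF$ and $\AF^*$ also generate analytic semigroups and have compact
resolvents, with the same domains as $\calA$ and $\calA^*$. A \emph{solution} of
\eqref{NS} with $u=F(y-y_e)$ is a function $y\in C([0,\infty);\ls)$ such that
$y(0)=y_0$ and
\[
\frac d{dt}(y,\varphi)=\nu(y,\Delta\varphi)+(y,(y\cdot\nabla)\varphi)
 +(mu+f,\varphi)\qquad\text{for all }\varphi\in\calD(A_{q'}).
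\]
The quadratic term is well defined, since H\"older's inequality and \eqref{GN}
with $r=q'$ give
\begin{equation}\label{tri}
|(v,(w\cdot\nabla)\varphi)|\le
C\norm v_q\norm w_q\norm\varphi_{q'}^{1-\beta}\norm\varphi_{2,q'}^{\beta}.
\end{equation}
Subtracting \eqref{steady}, we obtain an equivalent problem for $z=y-y_e$:
\begin{equation}\label{z}
\frac d{dt}(z,\varphi)=(z,\AF^*\varphi)+(z,(z\cdot\nabla)\varphi)
\quad\text{for all }\varphi\in\calD(A_{q'}),\qquad z(0)=z_0:=y_0-y_e .
\end{equation}

\section{Main results}

\subsection{Orientation and spectral preliminaries}

We first stabilize the linearized problem, and then show that the same feedback
works for \eqref{NS}.

Each right half-plane contains finitely many eigenvalues of $\calA$. Fix a rate
$\gamma>0$, as large as desired, such that none lies on the line
$\re\lambda=-\gamma$. Let $\lambda_1,\dots,\lambda_M$ be the distinct
eigenvalues with $\re\lambda_i>-\gamma$. Let $P_N$ be the associated Riesz
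projection, of rank $N$, and put
\[
W_N=P_N\ls,\qquad W_N^*=P_N^*L^{q'}_\sigma,\qquad
K=\max_i\dim\ker(\calA-\lambda_i)=\max_i\dim\ker(\calA^*-\lambda_i).
\]
The spaces $W_N$ and $W_N^*$ have dimension $N$. They are closed under complex
conjugation, so they have real bases. If $N=0$, we take $K=0$ and $F=0$.

The following condition is used only for the normalization \eqref{Fomega}:
\begin{equation}\label{G}
\text{the form }(\cdot,\cdot)_\omega\text{ is nondegenerate on }
W_N\times W_N^*.\tag{G}
\end{equation}

\subsection{Uniform stabilization of the linearized problem by $K$ controls
localized on $\omega$}

\begin{thm}\label{thm:lin}
Let $q>d$, and let $\gamma,N,K$ be as above. For every nonempty open
$\omega\subset\Omega$ there are real vectors $u_1,\dots,u_K\in\calD(A_q)$ and
$p_1,\dots,p_K\in W_N^*$ such that the feedback
\begin{equation}\label{F}
Fz=\sum_{k=1}^K(P_Nz,p_k)\,u_k
\end{equation}
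gives $\sup\re\sigma(\AF)<-\gamma$. If \eqref{G} holds, $F$ can moreover be
chosen of the form
\begin{equation}\label{Fomega}
Fz=\sum_{k=1}^K(P_Nz,\tilde p_k)_\omega\,u_k,
\qquad u_k\in W_N,\quad\tilde p_k\in W_N^* .
\end{equation}
\end{thm}

\noindent The proof is in Sections \ref{sec:rank} and \ref{sec:lin}.

\subsection{Well-posedness and uniform stabilization of the nonlinear
$y$-problem near $y_e$}

\begin{thm}\label{thm:main}
Let $d=2,3$, $q>d$ and $1<p<\infty$. Let $X$ be the space \eqref{X}, so that
$X=\Bt$ when $p<2q/(2q-1)$. Let $\gamma$ and $F$ be as in Theorem
\ref{thm:lin}. There are $\rho>0$ and $C_\gamma\ge1$ such that the following
holds whenever $y_0\in X$ and $\norm{y_0-y_e}_X\le\rho$.
\begin{enumerate}
\item[(i)] Problem \eqref{NS} with $u=F(y-y_e)$ has a solution
$y\in C([0,\infty);X)$. It is the only solution in $C([0,\infty);\ls)$, and it
is real if $y_0$ is real.
\item[(ii)] This solution satisfies
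\begin{equation}\label{decay}
\norm{y(t)-y_e}_X\le C_\gamma e^{-\gamma t}\norm{y_0-y_e}_X,\qquad t\ge0 .
\end{equation}
\end{enumerate}
\end{thm}

\noindent The proof is in Sections \ref{sec:conv} and \ref{sec:nonlinear}.
Section \ref{sec:pressure} adds that the solution is strong, and estimates the
pressure.

\subsection{Relation to the statement in \cite{LPT}}\label{sec:compare}

\noindent\textbf{The decay rate.} Suppose $\gamma$ is less than the distance
from the stable spectrum to the imaginary axis. Then the $\lambda_i$ are exactly
the eigenvalues with $\re\lambda\ge0$, and $N$, $K$, $P_N$ are those of
\cite{LPT}. The arbitrarily large rates asserted in \cite[Theorem 2.5]{LPT} are
obtained by letting $N$ grow with $\gamma$. This is unavoidable, by Lemma
\ref{lem:nec}.

\medskip
\noindent\textbf{The form of the feedback.} The feedback is printed in
\cite{LPT} in the form \eqref{Fomega}, but the argument there yields \eqref{F}.
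Its Theorem 3.1 selects the $u_k$ in $\ls$, and its Theorem 4.2 places them in
$W_N$ without further proof. Its Section 5 constructs the $p_k$ for the duality
pairing, not for $(\cdot,\cdot)_\omega$. We prove \eqref{F} for every $\omega$,
and \eqref{Fomega} only under \eqref{G}. Appendix \ref{app} shows three things:
\begin{itemize}
\item every smooth $\omega$ satisfies \eqref{G} after an enlargement of
arbitrarily small measure;
\item when $N=1$, no feedback of the form \eqref{Fomega} gives \eqref{decay}
unless \eqref{G} holds;
\item \eqref{G} can fail, with $N=1$, for arbitrarily small discs $\omega$.
\end{itemize}
In that example the eigenvalue to be moved lies in $(-\gamma,0)$. We do not
decide whether \eqref{Fomega} can also fail when only eigenvalues with
$\re\lambda\ge0$ are moved.

\section{The algebraic rank condition: selection of $u_1,\dots,u_K$}
\label{sec:rank}

\begin{lemma}\label{lem:ucp}
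We have $W_N^*\subset\calD(A_r)$ for all $1<r<\infty$. No eigenfunction
$\phi\in W_N^*$ of $\calA^*$ vanishes identically on $\omega$.
\end{lemma}

\begin{proof}
\emph{Step 1.} Suppose $W_N^*\subset W^{1,r}(\Omega)$, as is true for $r=q'$.
Since $W_N^*$ is invariant under $\calA^*$, each $\phi\in W_N^*$ satisfies
$\nu A_{q'}\phi=P[(D\phi)y_e-\calA^*\phi]\in L^r_\sigma$. So
$W_N^*\subset\calD(A_r)$ by (a). The Sobolev embedding now raises $r$, and any
finite $r$ is reached in finitely many steps.

\emph{Step 2.} Let $\calA^*\phi=\lambda\phi$, and put
$\zeta_{ik}=\partial_k\phi_i-\partial_i\phi_k$. Using $\dv\phi=0$ for the first
identity, we have
\begin{equation}\label{ids}
\Delta\phi_i=\sum_k\partial_k\zeta_{ik},\qquad
\partial_k(D\phi)_{ij}-\partial_i(D\phi)_{kj}=\partial_j\zeta_{ik}.
\end{equation}
By \eqref{adjoint}, $\nu\Delta\phi+(D\phi)y_e-\lambda\phi$ is a gradient. We
take its curl and use the second identity:
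\begin{equation}\label{vort}
\nu\Delta\zeta_{ik}=\lambda\zeta_{ik}-y_e\cdot\nabla\zeta_{ik}
-\sum_j\big[(D\phi)_{ij}\,\partial_ky_{e,j}-(D\phi)_{kj}\,\partial_iy_{e,j}\big].
\end{equation}
The right side is in $L^2(\Omega)$, so $V=(\phi,\zeta)$ is in
$W^{2,2}_{\rm loc}(\Omega)$. Since $y_e\in C^1(\overline\Omega)$, \eqref{ids}
and \eqref{vort} give $|\Delta V|\le C(|V|+|\nabla V|)$. If $\phi=0$ on
$\omega$, then $V=0$ on $\omega$, and $\phi=0$ in $\Omega$ by (e).
\end{proof}

\begin{lemma}\label{lem:rank}
There are real $u_1,\dots,u_K\in\calD(A_q)$ such that, for $i=1,\dots,M$,
\begin{equation}\label{hautus}
\calA^*\phi=\lambda_i\phi\quad\text{and}\quad
(u_1,\phi)_\omega=\dots=(u_K,\phi)_\omega=0\qquad\Longrightarrow\qquad\phi=0 .
\end{equation}
If \eqref{G} holds, they can be taken in $W_N$.
\end{lemma}

\begin{proof}
Let $U$ be the real vector space of real elements of $W_N^*$. For each
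eigenfunction $\phi\in W_N^*$, the subspace $\{u\in U:(u,\phi)_\omega=0\}$ is
proper. Indeed, $\bar\phi\in U+iU$, and $(\bar\phi,\phi)_\omega>0$ by Lemma
\ref{lem:ucp}. Under \eqref{G} these subspaces are also proper if $U$ consists
instead of the real elements of $W_N$. In both cases $U\subset\calD(A_q)$.

Start with $E_i=\ker(\calA^*-\lambda_i)$. A real vector space is not a finite
union of proper subspaces. So there is $u_1\in U$ such that the functional
$(u_1,\cdot)_\omega$ is nonzero on every nonzero $E_i$. Replace each $E_i$ by
its intersection with the kernel of this functional, and repeat. Each step
lowers every positive dimension by one, so after $K$ steps all the $E_i$ are
zero.
\end{proof}

\section{Proof of Theorem \ref{thm:lin}: an explicit formula for
$p_1,\dots,p_K$}\label{sec:lin}

\emph{Step 1: coordinates.} Let $\psi_1,\dots,\psi_N$ be a real basis of
$W_N^*$, and put $\Pi z=((z,\psi_j))_j\in\BC^N$. Then $\Pi=\Pi P_N$ and
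$\ker\Pi=\ker P_N$. With the $u_k$ of Lemma \ref{lem:rank}, define real matrices
$\Lambda$ and $B$, of sizes $N\times N$ and $N\times K$, by
\[
(\calA^*+\gamma)\psi_j=\sum_l\Lambda_{jl}\psi_l,\qquad
B_{jk}=(u_k,\psi_j)_\omega .
\]
The eigenvalues $\lambda_i+\gamma$ of $\Lambda$ have positive real parts. If
$\phi=\sum_j\xi_j\psi_j$, then $(\calA^*+\gamma)\phi$ has coordinates
$\Lambda\tr\xi$, and $(u_k,\phi)_\omega=(B\tr\xi)_k$. Thus \eqref{hautus} says
that $\ker B\tr$ contains no eigenvector of $\Lambda\tr$.

\medskip\noindent
\emph{Step 2: the Lyapunov equation.} The real symmetric matrix
\begin{equation}\label{lyap}
Q=\int_0^\infty e^{-t\Lambda}BB\tr e^{-t\Lambda\tr}dt
\qquad\text{satisfies}\qquad \Lambda Q+Q\Lambda\tr=BB\tr ,
\end{equation}
as one sees by differentiating the integrand. Let $\xi\in\BC^N$ and $Q\xi=0$.
Multiplying the equation by $\bar\xi\tr$ on the left and by $\xi$ on the right
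gives $B\tr\xi=0$. Applying the equation to $\xi$ then gives
$Q\Lambda\tr\xi=0$. So $\ker Q$ is a $\Lambda\tr$-invariant subspace of
$\ker B\tr$. By Step 1 it contains no eigenvector, so it is zero. Hence $Q$ is
invertible.

\medskip\noindent
\emph{Step 3: the closed loop.} Define $F$ by \eqref{F}, with
\begin{equation}\label{pk}
p_k=-\sum_{j=1}^N(B\tr Q^{-1})_{kj}\,\psi_j .
\end{equation}
Then, by \eqref{lyap}, for $w\in\calD(A_q)$,
\[
\Pi(\AF+\gamma)w=(\Lambda-BB\tr Q^{-1})\Pi w=-Q\Lambda\tr Q^{-1}\Pi w .
\]
Let $\AF w=\lambda w$ with $w\ne0$. If $\Pi w\neq0$, then $\lambda+\gamma$ is an
eigenvalue of $-\Lambda\tr$. If $\Pi w=0$, then $Fw=0$, and $w$ is an
eigenfunction of $\calA$ with $P_Nw=0$. In both cases $\re\lambda<-\gamma$. The
spectrum of $\AF$ consists of eigenvalues, finitely many in each right
half-plane. Therefore $\sup\re\sigma(\AF)<-\gamma$.

Under \eqref{G}, take the $u_k$ in $W_N$. Let $\tilde p_k\in W_N^*$ be the
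vector for which $(\cdot,\tilde p_k)_\omega=(\cdot,p_k)$ on $W_N$. This gives
\eqref{Fomega}.\qed

\section{A convolution estimate for the feedback semigroup, up to $T=\infty$}
\label{sec:conv}

Put $S(t)=e^{t(\AF+\gamma)}$. By Theorem \ref{thm:lin}, (b), and \eqref{GN} with
$r=q$, there is $\varepsilon>0$ such that
\begin{equation}\label{S}
\norm{S(t)x}_q+t^\beta\norm{S(t)x}_{C^1(\overline\Omega)}+t\norm{S(t)x}_{2,q}
\le Ce^{-\varepsilon t}\norm x_q,\qquad t>0 .
\end{equation}
Also by (b), we may take as the norm of $X$
\begin{equation}\label{Xnorm}
\norm x_X=\norm x_q+\norm{S(\cdot)x}_{L^p(0,\infty;W^{2,q}(\Omega))}.
\end{equation}
With $C_b$ denoting bounded continuous functions, we work in the Banach space
\[
E=C_b([0,\infty);X)\cap L^p(0,\infty;C^1(\overline\Omega)).
\]

\begin{lemma}\label{lem:conv}
The map $x\mapsto S(\cdot)x$ is bounded from $X$ to $E$. The map
$g\mapsto S*g$, where $(S*g)(t)=\int_0^tS(t-s)g(s)\,ds$, is bounded from
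$L^p(0,\infty;\ls)$ to $E$.
\end{lemma}

\begin{proof}
The first assertion follows from \eqref{Xnorm}, the embedding
$W^{2,q}(\Omega)\subset C^1(\overline\Omega)$, and the continuity of translation
in $L^p$.

Since $t^{-\beta}e^{-\varepsilon t}$ is integrable, \eqref{S} and Young's
inequality bound $S*g$ in $L^p(0,\infty;C^1(\overline\Omega))$. For the other
norm, let $Jh=\int_0^\infty S(s)h(s)\,ds$. By \eqref{S},
\[
\norm{Jh}_q\le C\int_0^\infty e^{-\varepsilon s}\norm{h(s)}_q\,ds,\qquad
\norm{S(\tau)Jh}_{2,q}\le C\int_0^\infty\frac{\norm{h(s)}_q}{\tau+s}\,ds .
\]
By the inequalities of H\"older and Hilbert and by \eqref{Xnorm}, $J$ is bounded
from $L^p(0,\infty;\ls)$ to $X$. Extend $g$ by zero to negative times. Then
$(S*g)(t)=J[g(t-\cdot)]$. The map $t\mapsto g(t-\cdot)$ is continuous into
$L^p(0,\infty;\ls)$, with norm at most that of $g$. This gives the bound in
$C_b([0,\infty);X)$.
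\end{proof}

\section{Proof of Theorem \ref{thm:main}: well-posedness and exponential decay
of the nonlinear problem}\label{sec:nonlinear}

\emph{Step 1: existence and decay.} For $v,w\in E$ let
$b(v,w)(t)=-e^{-\gamma t}P[(v(t)\cdot\nabla)w(t)]$. Then
\[
\norm{b(v,w)}_{L^p(0,\infty;\ls)}
\le C\sup_{t\ge0}\norm{v(t)}_q\,\norm w_{L^p(0,\infty;C^1(\overline\Omega))}
\le C\norm v_E\norm w_E .
\]
By Lemma \ref{lem:conv} there is $c\ge1$ such that
\[
\norm{S(\cdot)z_0}_E\le c\norm{z_0}_X,\qquad
\norm{S*b(v,w)}_E\le c\norm v_E\norm w_E .
\]
Let $\norm{z_0}_X\le\rho:=1/(8c^2)$ and $R=2c\norm{z_0}_X$, so that $cR\le1/4$.
On the ball $\norm v_E\le R$, the map
\[
v\longmapsto S(\cdot)z_0+S*b(v,v)
\]
has values of norm at most $R/2+cR^2\le R$, and Lipschitz constant at most
$2cR\le1/2$. So it has a fixed point $v$ in this ball. The function
$z=e^{-\gamma t}v$ lies in $C([0,\infty);X)$ and satisfies
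\[
\norm{z(t)}_X\le2c\,e^{-\gamma t}\norm{z_0}_X,\qquad
z(t)=e^{t\AF}z_0-\int_0^te^{(t-s)\AF}P[(z\cdot\nabla)z](s)\,ds .
\]
The inequality is \eqref{decay}. Pair the identity with
$\varphi\in\calD(\AF^*)$, differentiate, and integrate by parts in the quadratic
term. The result is \eqref{z}. Since $y_e\in\calD(A_q)\subset X$, the function
$y=y_e+z$ is a solution in $C([0,\infty);X)$.

\medskip\noindent
\emph{Step 2: uniqueness.} Let $z_1,z_2\in C([0,\infty);\ls)$ solve \eqref{z},
and let $w=z_1-z_2$. By \eqref{z} and \eqref{tri}, $w$ is $C^1$ with values in
the dual of $\calD(A_{q'})$. Fix $0<t\le T$ and $\varphi_0\in\calD(A_{q'})$. The
function $\varphi(s)=e^{(t-s)\AF^*}\varphi_0$ is continuous in $\calD(A_{q'})$
and $C^1$ in $L^{q'}_\sigma$ on $[0,t]$. We may therefore differentiate
$(w(s),\varphi(s))$, which gives
\[
(w(t),\varphi_0)=\int_0^t\big[(w,(z_1\cdot\nabla)\varphi)
 +(z_2,(w\cdot\nabla)\varphi)\big]\,ds .
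\]
By analyticity,
$\norm{\varphi(s)}_{q'}+(t-s)\norm{\varphi(s)}_{2,q'}\le C_T\norm{\varphi_0}_{q'}$.
Now \eqref{tri} and duality yield
\[
\norm{w(t)}_q\le C\int_0^t(t-s)^{-\beta}\norm{w(s)}_q\,ds,\qquad 0\le t\le T,
\]
with $C$ depending on $T,z_1,z_2$. Choose $h>0$ with $Ch^{1-\beta}<1-\beta$.
Taking suprema on successive intervals of length $h$ shows that $w=0$ on
$[0,T]$, and $T$ is arbitrary. Finally, if $y_0$ is real, then $\bar y$ is also
a solution, so $y=\bar y$.\qed

\section{Strong regularity and the pressure}\label{sec:pressure}

The proof of the main theorem is complete. The companion statements
\cite[Theorems 2.3 and 10.1]{LPT} assert membership in the maximal regularity
class. They follow from one application of the known result for the uncontrolled
Stokes system \cite{So,GS}, which reads as follows. For
$g\in L^p(0,\infty;L^q(\Omega))$ and $z_0\in X$, the problem
\[
\tilde z_t-\nu\Delta\tilde z+\nabla\chi=g,\qquad\tilde z(0)=z_0,
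\]
has a solution with $\tilde z\in L^p(0,\infty;\calD(A_q))$ and
$\tilde z_t,\nabla\chi\in L^p(0,\infty;L^q(\Omega))$. Its norms are bounded by a
constant times those of the data.

\begin{cor}
In the setting of Theorem \ref{thm:main}, there is a pressure $\pi$ for which
\eqref{NS} holds a.e., and
\[
\norm{y-y_e}_{L^p(0,\infty;W^{2,q})}+\norm{y_t}_{L^p(0,\infty;L^q)}
+\norm{\nabla(\pi-\pi_e)}_{L^p(0,\infty;L^q)}\le C\norm{y_0-y_e}_X .
\]
\end{cor}

\begin{proof}
Take $g=mFz-(y_e\cdot\nabla)z-(z\cdot\nabla)y_e-(z\cdot\nabla)z$. Since
$\norm z_E\le2c\norm{z_0}_X\le2c\rho$, its norm in $L^p(0,\infty;L^q(\Omega))$
is at most $C\norm{z_0}_X$. The difference $z-\tilde z$ solves the homogeneous
Stokes equation weakly, with zero initial value. Testing with
$e^{-\nu(t-s)A_{q'}}\varphi_0$, as in Step 2 above, gives $z=\tilde z$. Put
$\pi=\pi_e+\chi$.
\end{proof}

\appendix
\section{On the decay rate and on condition (G)}\label{app}

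This appendix supports Section \ref{sec:compare}. It is not used in the proofs
above.

\begin{lemma}\label{lem:nec}
Let $F$ be bounded on $\ls$. Suppose that for all small $z_0\in X$ there is a
solution satisfying \eqref{decay}. Then $\AF$ has no eigenvalue with
$\re\lambda>-\gamma$.
\end{lemma}

\begin{proof}
Let $\AF^*\varphi=\lambda\varphi$ with $\re\lambda>-\gamma$. By \eqref{decay},
$e^{-\lambda t}(z(t),\varphi)\to0$. Integrating \eqref{z} and using \eqref{tri},
we get
\[
|(z_0,\varphi)|=\Big|\int_0^\infty e^{-\lambda t}(z,(z\cdot\nabla)\varphi)\,dt\Big|
\le C\norm{z_0}_X^2 .
\]
By scaling, $(z_0,\varphi)=0$ for all $z_0\in X$. So $\varphi=0$.
\end{proof}

A feedback with $F=FP_N$ does not move the eigenvalues of $\calA$ on $\ker P_N$.
Hence a fixed $N$ cannot give all rates. Next let $N=1$, with $W_N=\BC\phi$ and
$W_N^*=\BC\phi^*$. If \eqref{G} fails, then $(\phi,\phi^*)_\omega=0$, so every
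$F$ of the form \eqref{Fomega} is zero. By the lemma, \eqref{decay} then fails.

\begin{prop}
Let $\omega$ have smooth boundary. Then \eqref{G} holds after adjoining to
$\omega$ finitely many balls of arbitrarily small total volume.
\end{prop}

\begin{proof}
Let $(\phi_i)$ be the basis of $W_N$ dual to $(\psi_j)$, and put
$G(O)=(\int_O\phi_i\cdot\psi_j)_{i,j}$. The polynomial
$\det[G(\omega)+tG(\Omega\setminus\omega)]$ equals $1$ at $t=1$, so it is
nonzero for all small $t>0$. Fix such a $t<1/2$. In each cube of a grid that
lies in $\Omega\setminus\overline\omega$, place a concentric ball filling the
fraction $t$ of the cube. Let $O$ be the union of these balls. Then
$|O|\le t|\Omega|$. The integrands are continuous on $\overline\Omega$, so
$G(O)\to tG(\Omega\setminus\omega)$ as the mesh tends to zero. Thus
$G(\omega\cup O)$ is invertible for a fine grid.
\end{proof}

\begin{prop}
Let $\Omega$ be the unit disc and $\nu=1$. There are a smooth force, a smooth
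equilibrium and a rate $\gamma>0$ for which $N=1$ and \eqref{G} fails on discs
$\omega$ of arbitrarily small radius.
\end{prop}

\begin{proof}
\emph{Step 1.} Write $x^\perp=(-x_2,x_1)$ and
$\nabla^\perp=(-\partial_2,\partial_1)$. The first Stokes eigenvalue $\mu$ of
the disc is simple, with eigenfunction $J_1(\sqrt\mu\,|x|)\,x^\perp/|x|$, where
$J_1$ is the Bessel function. Normalize it as
$\phi_0=(1+O(|x|^2))\,x^\perp$. Fix $\gamma$ between the first two Stokes
eigenvalues.

For a real solenoidal test field $Y$, let $y_e=\epsilon Y$, and define $f$ by
\eqref{steady} with $\pi_e=0$. Apply analytic perturbation theory
\cite[Chapter VII]{K66} to the expressions \eqref{oseen} and \eqref{adjoint},
both on $\calD(A_q)$. For small $\epsilon$ we get $N=1$, with real
eigenfunctions $\phi_\epsilon$ and $\phi^*_\epsilon$. They are analytic in
$\epsilon$ with values in $\calD(A_q)\subset C^1(\overline\Omega)$, and both
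equal $\phi_0$ at $\epsilon=0$. Differentiate the two eigenvalue equations and
subtract. This gives
$\phi^*_\epsilon-\phi_\epsilon=\epsilon\delta+O(\epsilon^2)$, where
\begin{equation}\label{delta}
(A_q-\mu)\delta
=P\big[(Y\cdot\nabla)\phi_0+(\phi_0\cdot\nabla)Y+(D\phi_0)Y\big].
\end{equation}

\emph{Step 2.} We choose $Y$ so that $\delta(0)\ne0$. Let
$\eta\in C_c^\infty(\Omega)$ be real, radial and equal to $1$ near $0$. For
$0<h<1$ put
\[
\Psi=\Delta\big(x_1\eta(x/h)\big),\qquad Y=\nabla^\perp\Psi,\qquad
\delta_h=\nabla^\perp\big(x_2\eta(x/h)\big).
\]
With $x^\perp$ in place of $\phi_0$, the bracket in \eqref{delta} equals
\[
\nabla^\perp(x^\perp\cdot\nabla\Psi)-2\nabla\Psi=-\Delta\delta_h-2\nabla\Psi .
\]
We have $|Y|\le Ch^{-2}$ and $|\nabla Y|\le Ch^{-3}$. So the error in this
replacement is bounded uniformly in $h$ and supported in $|x|\le h$. The same is
true of $\delta_h$. Hence $\norm{(A_q-\mu)(\delta-\delta_h)}_q=O(h^{2/q})$.

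The operator $A_q-\mu$ has closed range, and its kernel is spanned by $\phi_0$,
which vanishes at $0$. Therefore $|v(0)|\le C\norm{(A_q-\mu)v}_q$ for
$v\in\calD(A_q)$. Since $\delta_h(0)=(-1,0)$, we can fix $h$ so that
$\delta(0)\ne0$.

\emph{Step 3.} The matrix $\nabla\phi_0(0)$ is invertible, so
$\phi_\epsilon+\phi^*_\epsilon$ has a zero $x_\epsilon$ that tends to $0$ with
$\epsilon$. At this point, for small $\epsilon\ne0$,
\[
\phi_\epsilon\cdot\phi_\epsilon^*=-\tfrac14|\phi^*_\epsilon-\phi_\epsilon|^2
=-\tfrac14\epsilon^2\big(|\delta(0)|^2+o(1)\big)<0 .
\]
At $(1/2,0)$ the same product is positive. Slide a small disc $\omega$ from one
point to the other. At some position $(\phi_\epsilon,\phi^*_\epsilon)_\omega=0$.
\end{proof}

\end{document}
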